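# Event-Triggered Convex Optimization with Coupled Constraints Without Summable Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered primal-dual algorithms for general convex problems obtain their $O(1/k)$ rate by assuming summable triggering thresholds. This paper shows that the assumption can eliminate the benefit of triggering, and then removes it. For the algorithm of Huang, Zeng, Meng and Sun, a uniform $O(1/k)$ rate forces the common threshold to be $O(1/k)$. We construct one fixed problem on which every such threshold makes every agent broadcast at all but finitely many iterations. We then give a constant step-size algorithm in which stale information costs one squared threshold per message. It converges exactly, with $O(1/k)$ objective error and constraint violation, whenever the thresholds are square-summable over the transmissions. This condition is also necessary for its uniform $O(1/k)$ rate.

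## I. Introduction

In economic dispatch and resource allocation, agents have private costs and variables and interact only through shared constraints. Distributed algorithms for these problems exchange multiplier estimates. Under event-triggered communication, an agent sends a new estimate only when it differs from the previous message by more than a threshold.

For general convex objectives and constant step-sizes, the usual analysis treats the unsent differences as perturbations and requires summable thresholds [1]–[3]. Huang, Zeng, Meng and Sun [1] took this approach for coupled equality and inequality constraints, and supported the reduction in communication by simulation. Bounding the communication in terms of the threshold was left open in [2]. Among recent works, [4] assumes strong convexity, and [5] admits slowly decaying thresholds at the $O(1/\sqrt k)$ rate of stochastic gradient descent. Communication bounds are known for time-triggered methods [6], [7].

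Two questions thus remain. Can the standard scheme guarantee any saving while keeping its rate? Is summability intrinsic to event-triggered optimization? We answer both in the negative.

**c1)** For the algorithm of [1], no common nonincreasing threshold sequence guarantees both a uniform $O(1/k)$ rate and infinitely many skipped broadcasts (Theorem 1). The main counterexample has ten variables per agent and does not depend on the thresholds, the graph or the horizon.

**c2)** We give an algorithm that needs only $\sum_l\varepsilon_l^2<\infty$, where $l$ counts the messages on a link (Theorem 2). Its threshold does not decrease while the link is silent. It also allows an enforced gap between messages, inversely proportional to the step-size.

**c3)** For bounded thresholds, square-summability is necessary and sufficient for the uniform $O(1/k)$ rate of this algorithm (Theorems 2 and 3).

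Several ingredients are known. The link variables are those of relaxed ADMM [8] and of scattering-based optimization [9]. The local step follows [10]. The fact that an error in the point of evaluation can be of second order underlies hybrid extragradient methods [11] and error feedback [12]. Building convex data around a prescribed trajectory is in the spirit of [13]. The counterexample, the accounting per message and its converse are, to our knowledge, new.

Section II states the problem and Section III the results. Section IV gives an example and Section V concludes. Proofs are in the Appendix.

## II. Preliminaries and formulation

*Notation:* Norms are Euclidean. A variable without an agent or link index is the stack of its components. We write $\hat x_t=\frac1t\sum_{k=1}^t x_k$.

### A. Graph theory

The graph on $N\ge2$ agents is undirected and connected. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i=|\mathcal N_i|$. The set $\mathcal E$ of *links* contains both orientations of every edge.

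### B. Convex property

For a closed convex set $C$, let $\mathcal P_C$ be the projection and $\mathcal N_C$ the normal cone. For $x\in C$, we have $\mathcal P_C(x+w)=x$ exactly when $w\in\mathcal N_C(x)$. The cones $\Theta=\mathbb R^p_{\ge0}\times\mathbb R^q$ and $\Upsilon=\mathbb R^p_{\le0}\times\{0\}$ are polar to each other. Hence $\mathcal N_\Theta(\lambda)=\{v\in\Upsilon:\langle\lambda,v\rangle=0\}$ and $\operatorname{dist}(v,\Upsilon)=\|\mathcal P_\Theta(v)\|$.

### C. Problem formulation

With $\psi_i=(g_i,h_i)$, consider

$$\min_{x_i\in\Omega_i}\ f(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad \psi(x)=\sum_i\psi_i(x_i)\in\Upsilon. \tag{1}$$

**Assumption 1.** Each $\Omega_i$ is closed and convex, $f_i$ and the components of $g_i$ are convex and differentiable, and $h_i$ is affine. On $\Omega_i$, the maps $\nabla f_i$, $\nabla g_i$ and $\psi_i$ are Lipschitz with constants $\ell_f$, $\ell_g$ and $M$. The Lagrangian of (1) has a saddle point.

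Call $(x^*,\lambda^*,\sigma^*)$ an *optimal triple* if $\lambda^*\in\Theta$, each $x_i^*$ minimizes $f_i+\langle\lambda^*,\psi_i\rangle$ on $\Omega_i$, and

$$\sigma^*_{ij}=-\sigma^*_{ji},\qquad \psi_i(x_i^*)-y_i^*\in\mathcal N_\Theta(\lambda^*),\quad\text{where } y_i^*=\sum_{j\in\mathcal N_i}\sigma_{ij}^*.$$

Since $\sum_i y_i^*=0$, such a triple gives a saddle point. Conversely, a saddle point gives a triple: put $y_i^*=\psi_i(x_i^*)-\psi(x^*)/N$ and route these amounts along a spanning tree. Write $f^*=f(x^*)$ and $\varpi_i(x,\lambda)=\nabla f_i(x)+\nabla\psi_i(x)^T\lambda$.

## III. Main results

### A. Limits of the standard scheme

With edge weights $a_{ij}$ and $c_{i,k}=\sum_{j\in\mathcal N_i}a_{ij}(\tilde\lambda_{i,k}-\tilde\lambda_{j,k})$, the algorithm of [1] is

$$\begin{aligned}
x_{i,k+1}&=\mathcal P_{\Omega_i}\big(x_{i,k}-2\alpha\varpi_i(x_{i,k},\lambda_{i,k})+\alpha\varpi_i(x_{i,k-1},\lambda_{i,k-1})\big),\\
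\lambda_{i,k+1}&=\mathcal P_\Theta\big(\lambda_{i,k}+2\alpha\psi_i(x_{i,k})-\alpha\psi_i(x_{i,k-1})-\alpha s_{i,k}-\alpha\beta c_{i,k}\big),\\
s_{i,k+1}&=s_{i,k}+\beta c_{i,k+1}.
\end{aligned}\tag{2}$$

Here $s_{i,0}=0$, and the values at index $-1$ equal those at index $0$. The last broadcast value is $\tilde\lambda_{i,k}$. Agent $i$ broadcasts at $k=0$ and whenever $\|\lambda_{i,k}-\tilde\lambda_{i,k-1}\|>E_k$.

**Theorem 1.** *Fix $\alpha\in(0,1/3)$ and $\beta>0$. Let all agents in (2) use the same nonincreasing thresholds $E_k\ge0$.*

*(i) For $\delta\in(0,1/4]$, take two agents with $\Omega_i=[-1,1]$, $f_1(x)=\delta x$, $f_2(x)=-\delta x$, $h_i(x)=x$ and zero initial values. If one constant $C$ gives $|f(\hat x_k)-f^*|\le C/k$ for all $\delta$ and $k$, then $E_k=O(1/k)$.*

*(ii) There are a compact convex set $\Omega_0\subset\mathbb R^{10}$, a linear cost, a linear map $h_0:\mathbb R^{10}\to\mathbb R^4$ of norm one and an initial point, depending only on $\alpha$, with the following property. Give these data to every agent of any connected graph. Then Slater's condition holds, and whenever $E_k=O(k^{-0.94})$, every agent broadcasts at all but finitely many iterations.*

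The proof is in Appendix A.

**Remark 1.** A summable nonincreasing sequence is $o(1/k)$, so (ii) covers every common threshold admitted in [1]. In the counterexample $c_{i,k}\equiv0$. No message is needed at all, and adding a multiple of the local disagreement to the threshold would change nothing.

### B. Distributed algorithm design

Agent $i$ stores $x_{i,k}$, $\lambda_{i,k}$ and a vector $u_{ij,k}\in\mathbb R^{p+q}$ for each neighbor $j$. Let $\tilde u_{ij,k}$ be the last value of $u_{ij}$ sent to $j$ at or before iteration $k$. Start from $x_{i,-1}=x_{i,0}\in\Omega_i$, $\lambda_{i,0}\in\Theta$ and any $u_0$. With $\theta=\alpha\beta/2$, the updates are

$$\lambda_{i,k+1}=\mathcal P_\Theta\left(\frac{\lambda_{i,k}+2\alpha\psi_i(x_{i,k})-\alpha\psi_i(x_{i,k-1})+\alpha\beta\sum_{j\in\mathcal N_i}\tilde u_{ji,k}}{1+\alpha\beta d_i}\right),\tag{3a}$$

$$x_{i,k+1}=\mathcal P_{\Omega_i}\big(x_{i,k}-\alpha\varpi_i(x_{i,k},\lambda_{i,k+1})\big),\tag{3b}$$

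$$u_{ij,k+1}=u_{ij,k}+\theta r_{ij,k},\qquad r_{ij,k}=2\lambda_{i,k+1}-\tilde u_{ij,k}-\tilde u_{ji,k}.\tag{3c}$$

Fix an integer $\tau\ge1$ and thresholds $\varepsilon_1,\varepsilon_2,\ldots\ge0$. Link $(i,j)$ transmits at $k_{ij}^0=0$ and at the times

$$k^l_{ij}=\min\big\{k\ge k_{ij}^{l-1}+\tau:\ \|u_{ij,k}-u_{ij,k^{l-1}_{ij}}\|>\varepsilon_l\big\}.\tag{4}$$

Some comments on the design follow.

**i)** Each iteration uses one gradient and two projections. No subproblem is solved.

**ii)** For $\tau=1$, (4) is the ordinary threshold test, indexed by the link's own message counter.

**iii)** The unsent value $u_{ij,k}$ is only an accumulator. Even the sender computes its residual from $\tilde u_{ij,k}$. This makes the errors between two messages telescope.

### C. Convergence analysis

Fix an optimal triple and let $u^*_{ij}=\lambda^*+\sigma^*_{ij}/\beta$. Define $\bar n=\sqrt{N+|\mathcal E|}$ and

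$$R^2=\|x_0-x^*\|^2+\|\lambda_0-\mathbf 1\otimes\lambda^*\|^2+\|u_0-u^*\|^2+2|\mathcal E|\sum_{l\ge1}\varepsilon_l^2 .$$

**Theorem 2.** *Suppose that Assumption 1 holds, $\sum_l\varepsilon_l^2<\infty$, and*

$$2\alpha\big(M+\ell_f+\ell_g(\|\lambda^*\|+3R)\big)\le1,\qquad 2\alpha\beta\tau\le1.\tag{5}$$

*Then, under (3)–(4), $x_k$ converges to a solution of (1), and all $\lambda_{i,k}$ converge to one optimal multiplier. For every $t\ge1$,*

$$|f(\hat x_t)-f^*|\le\frac{(R+\bar n\|\lambda^*\|)^2}{2\alpha t},\qquad \operatorname{dist}(\psi(\hat x_t),\Upsilon)\le\frac{2\bar nR}{\alpha t}.\tag{6}$$

*With $\tau=\lfloor1/(2\alpha\beta)\rfloor$, each link transmits at most $4\alpha\beta t$ times during iterations $1,\dots,t$.*

The proof is in Appendix B.

**Remark 2.** Since $R$ does not depend on $\alpha$, (5) can always be met. For nonlinear $g_i$, the Lagrangian gradient need not be globally Lipschitz in $(x,\lambda)$, as is assumed in [1]. The term containing $\ell_g$ replaces that assumption.

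**Remark 3.** Objective accuracy $\epsilon$ costs $O(1+\beta(R+\bar n\|\lambda^*\|)^2/\epsilon)$ messages per link, however small the Lipschitz constants force $\alpha$ to be. This worst-case count comes from the gap $\tau$ and has the same order in $\epsilon$ as communication sliding [6]. We do not claim a worst-case improvement over all time-triggered methods. Section IV shows the further saving that thresholds can give.

**Theorem 3.** *There are a graph, step-sizes satisfying (5) and a family of linear problems, all with the same Lipschitz constants and initial distance to an optimal triple, with the following property. For every bounded threshold sequence with $\sum_l\varepsilon_l^2=\infty$, the quantity $t\cdot\operatorname{dist}(\psi(\hat x_t),\Upsilon)$ under (3)–(4) is unbounded over the family and over $t$.*

The proof is in Appendix C.

## IV. An example

The following family is also the one used in Theorem 3. Take the complete bipartite graph $K_{d,d}$, where $d$ is a sufficiently large absolute constant. Let $\alpha=1/2$, $\beta=1/d$ and $\tau\le d$.

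Let $b=(1,0)^T$ and $\Pi=I-bb^T$. Let $Q$ be the planar rotation by $\varphi\in(0,1)$, so that $J=(2\Pi-I)Q$ is a reflection. Set $\Omega_i=\mathbb R$ and $f_i=0$. Take $h_i(x)=xb$ on the left side and $h_i(x)=xJb$ on the right. Then $M=1$, $\ell_f=\ell_g=0$, and the zero triple is optimal. Start from $x_0=0$ and $\lambda_0=0$, with $u_{ij,0}=b$ on left-to-right links and $Jb$ on the others.

Choose the nonsummable thresholds $\varepsilon_l=l^{-2/3}$. Appendix C shows that each link transmits at most

$$\big(\tfrac12+\tfrac32\theta R\varphi t\big)^3\tag{7}$$

times during iterations $1,\dots,t$, where $\theta$ and $R$ do not depend on $\varphi$. Over the arbitrarily long horizon $1/\varphi$, the number of messages is therefore bounded, while (6) holds at every iteration.

## V. Conclusion

Thresholds small enough to preserve the rate of the standard scheme can make it eventually periodic on one fixed problem. Letting unsent information enter only through an accumulator replaces summability over iterations by square-summability over messages. For the resulting algorithm this condition is exact. Directed graphs, and a version with one common message for all neighbors, are not treated here.

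## Appendix

We first record a known estimate and two propositions.

**Lemma 1 ([14]).** *Let $\Phi$ be monotone and 1-Lipschitz, $C$ closed and convex, and $-\Phi(\xi^*)\in\mathcal N_C(\xi^*)$. Let $0<\alpha<1/2$, $\xi_{-1}=\xi_0$ and $\xi_{k+1}=\mathcal P_C(\xi_k-2\alpha\Phi(\xi_k)+\alpha\Phi(\xi_{k-1}))$. Then*

$$\|\xi_k-\xi^*\|^2-2\alpha\langle\Phi(\xi_k)-\Phi(\xi_{k-1}),\xi_k-\xi^*\rangle+\tfrac12\|\xi_k-\xi_{k-1}\|^2$$

*is nonincreasing. In particular, $\|\xi_k-\xi^*\|\le\sqrt2\|\xi_0-\xi^*\|$.*

For algorithm (3), put $\xi_k=(x_k,\lambda_k)$, $e_k=u_k-\tilde u_k$ and $q_{i,k}=\psi_i(x_{i,k})-\psi_i(x_{i,k-1})$. Given any optimal triple and $\nu\in\Theta$, let $u^\nu_{ij}=\nu+\sigma^*_{ij}/\beta$ and

$$\begin{aligned}
\Gamma_k(\nu)&=f(x_k)-f^*+\langle\nu,\psi(x_k)\rangle,\\
V_k(\nu)&=\|x_k-x^*\|^2+\|\lambda_k-\mathbf 1\otimes\nu\|^2+\|u_k-u^\nu\|^2\\
&\quad+2\alpha\langle q_k,\lambda_k-\mathbf 1\otimes\nu\rangle+\alpha M\|x_k-x_{k-1}\|^2 .
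\end{aligned}$$

Then $\Gamma_k(\lambda^*)\ge0$. For $2\alpha M\le1$, Young's inequality gives

$$V_k(\nu)\ge\|x_k-x^*\|^2+\tfrac12\|\lambda_k-\mathbf 1\otimes\nu\|^2+\|u_k-u^\nu\|^2.\tag{8}$$

**Proposition 1.** *Let $L_k=\ell_f+\ell_g\max_i\|\lambda_{i,k+1}\|$. If $2\alpha(M+L_k)\le1$, then*

$$\begin{aligned}2\alpha\Gamma_{k+1}(\nu)+V_{k+1}(\nu)-V_k(\nu)\le{}&-\tfrac12\|\xi_{k+1}-\xi_k\|^2-\theta\|r_k\|^2\\&+\|e_k+\theta r_k\|^2-\|e_k\|^2.\end{aligned}\tag{9}$$

*Proof.* Define

$$\sigma_{ij}=\beta(\lambda_{i,k+1}-\tilde u_{ji,k}),\qquad y_i=\sum_{j\in\mathcal N_i}\sigma_{ij},\qquad P=\sum_i\langle\lambda_{i,k+1}-\nu,y_i-y_i^*\rangle.$$

Fix an agent and omit its index on the iterates. The projection inequality for (3a) gives

$$2\alpha\langle\psi_i(x_{k+1})-q_{k+1}+q_k-y_i,\nu-\lambda_{k+1}\rangle\le\|\lambda_k-\nu\|^2-\|\lambda_{k+1}-\nu\|^2-\|\lambda_{k+1}-\lambda_k\|^2 .$$

Step (3b) is a projected gradient step on the convex, $L_k$-smooth function $F=f_i+\langle\lambda_{k+1},\psi_i\rangle$. Hence

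$$2\alpha\big(F(x_{k+1})-F(x^*)\big)\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2-(1-\alpha L_k)\|x_{k+1}-x_k\|^2 .$$

Add these inequalities and sum over the agents. Use $\langle\lambda_{i,k+1},\psi_i(x_i^*)-y_i^*\rangle\le0$, $\sum_i y_i^*=0$ and

$$2\langle q_k,\lambda_{k+1}-\lambda_k\rangle\le M\|x_k-x_{k-1}\|^2+M\|\lambda_{k+1}-\lambda_k\|^2.$$

With $A_k=V_k(\nu)-\|u_k-u^\nu\|^2$, the result is

$$2\alpha\Gamma_{k+1}(\nu)+2\alpha P\le A_k-A_{k+1}-\tfrac12\|\xi_{k+1}-\xi_k\|^2.\tag{10}$$

For the links, antisymmetry of $\sigma^*$ gives

$$\begin{aligned}\tilde u_{ij,k}+r_{ij,k}-u^\nu_{ij}&=(\lambda_{i,k+1}-\nu)+(\sigma_{ij}-\sigma^*_{ij})/\beta,\\ \tilde u_{ji,k}-u^\nu_{ji}&=(\lambda_{i,k+1}-\nu)-(\sigma_{ij}-\sigma^*_{ij})/\beta.\end{aligned}$$

Thus $\|\tilde u_k+r_k-u^\nu\|^2-\|\tilde u_k-u^\nu\|^2=4P/\beta$. Expanding (3c) and using $4\theta/\beta=2\alpha$ yields

$$\|u_{k+1}-u^\nu\|^2-\|u_k-u^\nu\|^2=2\alpha P-\theta\|r_k\|^2+\|e_k+\theta r_k\|^2-\|e_k\|^2.\tag{11}$$

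Adding (10) and (11) proves (9). ∎

**Proposition 2.** *If $2\alpha\beta\tau\le1$, then for every $t$,*

$$\sum_{k<t}\|\tilde u_{k+1}-\tilde u_k\|^2\le\sum_{k<t}\big(\|e_k+\theta r_k\|^2-\|e_k\|^2\big)\le2|\mathcal E|\sum_l\varepsilon_l^2+\frac\theta2\sum_{k<t}\|r_k\|^2.$$

*Proof.* Fix a link and cut $[0,t]$ at its transmission times. On the $l$-th piece $[a,b]$, we have $e_k=u_k-u_a$ for $a\le k<b$. The middle sum over this piece therefore telescopes to $\|u_b-u_a\|^2$, which gives the first inequality.

If $b-a\le\tau$, this quantity is at most $\tau\theta^2\sum_{k=a}^{b-1}\|r_k\|^2$. Otherwise the test (4) was applied at $b-1$ and did not fire, so it is at most $2\varepsilon_l^2+2\theta^2\|r_{b-1}\|^2$. Use $\tau\theta\le1/4$ and sum over pieces and links. ∎

### A. Proof of Theorem 1

**Part (i).** Fix $t$ with $E_t>0$ and put $\delta=\min\{E_t/3,1/4\}$. Until the first broadcast after time zero, $c_{i,k}=s_{i,k}=0$. Each agent then runs the iteration of Lemma 1 for the saddle function $x(\lambda\pm\delta)$, whose saddle point is $(0,\mp\delta)$.

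Thus $|x_{i,k}|\le2\delta$ and $|\lambda_{i,k}|\le3\delta\le E_t$, so no further broadcast occurs up to time $t$. Since $f^*=-2\delta$,

$$C/t\ge f(\hat x_t)-f^*\ge2\delta-4\delta^2\ge\delta.$$

Hence $E_t\le3C/t$ for all large $t$.

**Part (ii).** Identify $\mathbb R^2$ with $\mathbb C$, and write the local variable as $p=(X,Y,z,v)\in\mathbb C^2\times\mathbb C^2\times\mathbb R\times\mathbb R$. The cost is $v$, and $h_0(p)=Y$. Identical agents have identical states and events, so $c_{i,k}=s_{i,k}=0$ for all $k$. Algorithm (2) becomes

$$p_{k+1}=\mathcal P_{\Omega_0}\big(p_k-\alpha(0,2\lambda_k-\lambda_{k-1},0,1)\big),\qquad\lambda_{k+1}=\lambda_k+\alpha(2Y_k-Y_{k-1}).\tag{12}$$

We prescribe a trajectory on which the two complex multipliers take turns rotating, and then construct $\Omega_0$ from it. Time is $t=t_0+k$, where $t_0$ is a large integer. Implied constants may depend on $\alpha$, but not on $t_0$ or on the stage index $j$ below.

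*Step 1: the oscillations.* For $j\ge0$, set

$$S_j=(2t_0)^{1.1^j},\qquad T_j=S_j^{1.2},\qquad\rho_j=S_j^{-0.22},\qquad\omega_j=S_j^{-0.8}.$$

On $I_j=[S_j-1,3T_j]$, these satisfy

$$\omega_jt\gtrsim1,\qquad\omega_j^3t^2\lesssim1,\qquad\rho_j^2\omega_j\lesssim t^{-1.03},\qquad\rho_j^2\lesssim t^{-0.03}.\tag{13}$$

Since $S_{j+2}=S_j^{1.21}$, we have $\min I_{j+2}>2\max I_j$ for large $t_0$.

Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let

$$a_j(t)=\rho_j\big(\chi(t/S_j)-\chi(t/T_j)\big),\qquad\Lambda_j(t)=a_j(t)e^{\mathrm i\omega_jt}.$$

Then $a_j\ge0$ and $|a_j^{(l)}(t)|\lesssim\rho_jt^{-l}$ for each fixed $l$. Moreover $a_j'\le0$ outside $[S_j,2S_j]$.

Write $D\phi(t)=\phi(t)-\phi(t-1)$ and $B\phi(t)=2\phi(t)-\phi(t-1)$. Define

$$X_j(t)=D\Lambda_j(t+1)/\omega_j,\qquad Y_j=\omega_jX_j/\alpha,\qquad\lambda_j=B\Lambda_j.$$

The first complex coordinates of $X(t),Y(t),\lambda(t)$ are the sums of these functions over even $j$. The second coordinates are the sums over odd $j$. Then $D\lambda(t+1)=\alpha BY(t)$, which is the second equation of (12). These functions vanish at $t_0-1$ and $t_0$, in agreement with the initialization.

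We will choose $z(t)$ and $v(t)$, tending to zero, so that the vector

$$\eta(s)=-Dp(s)-\alpha\big(0,B\lambda(s-1),0,1\big)$$

satisfies

$$\langle\eta(s),p(t)-p(s)\rangle\le0\quad\text{for all integers }s,t\ge t_0.\tag{14}$$

Let $\Omega_0$ be the closed convex hull of these points $p(t)$. It is compact, and (14) says that $\eta(s)\in\mathcal N_{\Omega_0}(p(s))$. This gives the first equation of (12).

*Step 2: the contribution of the oscillations to (14).* Put

$$G(s,t)=-\langle DX(s),X(t)\rangle-\langle DY(s)+\alpha B\lambda(s-1),Y(t)\rangle.$$

Consider one stage and omit its index. Its pairing with itself is $\langle F(s),X(t)\rangle$, where

$$F(s)=-(1+\omega^2/\alpha^2)DX(s)-\omega B^2\Lambda(s-1).$$

Expanding $a(t\pm1)$, $a(t-2)$, $a(t-3)$ and $e^{\pm\mathrm i\omega}$ by Taylor's formula gives

$$\begin{aligned}
e^{-\mathrm i\omega t}X(t)&=\mathrm ia+O\big(\rho\omega+\rho/(\omega t)\big),\\
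e^{-\mathrm i\omega t}DX(t)&=-\omega a+2\mathrm ia'+O\big(\rho\omega^3+\rho/(\omega t^2)\big),\\
e^{-\mathrm i\omega t}\omega B^2\Lambda(t-1)&=\omega a+O(\rho\omega^2).
\end{aligned}$$

The left sides are constant-coefficient combinations of shifts of $a$, so each differentiation improves the remainders by a factor $1/t$. The terms $\omega a$ cancel in $F$. By (13),

$$X=(\mathrm ia+b)e^{\mathrm i\omega t},\qquad F=(-2\mathrm ia'+c)e^{\mathrm i\omega t},$$

where $b$ and $c$ vanish outside $I_j$ and, for $l\le2$,

$$|b^{(l)}|\lesssim\rho t^{-l-1}/\omega,\qquad|c^{(l)}|\lesssim\rho t^{-l-2}/\omega.$$

Consequently,

$$\langle F(s),X(t)\rangle=H(s,t)+2a'(s)a(t)\big(1-\cos\omega(t-s)\big),\tag{15}$$

where

$$H(s,t)=-2a'(s)a(t)+\operatorname{Re}\Big[\Big(2\mathrm ia'(s)b(t)+\overline{c(s)}\big(\mathrm ia(t)+b(t)\big)\Big)e^{\mathrm i\omega(t-s)}\Big].$$

Suppose first that $s/2\le t\le2s$. Distinct stages in the same coordinate then do not interact, and at most two stages contribute. The first partial derivatives of $H$ are $O(\rho^2/s^2)=O(s^{-2.03})$. Its second partial derivatives are $O(\rho^2\omega/s^2)=O(s^{-3.03})$. The last term of (15) is nonpositive unless $s\in[S_j,2S_j]$. In that case it is at most a constant times

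$$\rho^2\omega^2(t-s)^2/s\lesssim s^{-3.04}(t-s)^2.$$

Define

$$W(t)=-\int_t^\infty\sum_j(\partial_2H_j)(s,s)\,ds.$$

Then $|W^{(l)}(t)|\lesssim t^{-1.03-l}$ for $l\le2$. Put

$$\mu=\min\{s,t\},\qquad\Delta=\mu^{-3}\min\{\mu,|t-s|\}^2.$$

Taylor's formula, in which $W$ cancels the linear term, gives

$$G(s,t)-G(s,s)-W(t)+W(s)\le C_1\mu^{-0.03}\Delta.\tag{16}$$

Suppose next that $t\notin[s/2,2s]$, so that $\Delta=1/\mu$. The pairing of a stage with itself is $O(\rho^2/s)=O(s^{-1.03})$. This also bounds $G(s,s)$. The pairing of two stages $j<j'$ in one coordinate is

$$O\big(\rho_j\rho_{j'}(\omega_j+\omega_{j'})\big)=O(\rho_j^2\omega_j).$$

It vanishes unless $\mu\in I_j$, and is therefore $O(\mu^{-1.03})$ by (13). Each coordinate contributes at most one pairing. So (16) holds in this case too.

*Step 3: two coordinates that absorb the error.* Let

$$z(t)=t^{-0.01},\qquad\zeta=-Dz,\qquad Z(t)=-\int_t^\infty\zeta z',\qquad v=(Z+W)/\alpha.$$

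We have $-z'\asymp t^{-1.01}$ and $-\zeta'\asymp t^{-2.01}$. Hence

$$Z(t)-Z(s)-\zeta(s)\big(z(t)-z(s)\big)=\int_s^t\!\int_s^{t_1}\zeta'(t_2)z'(t_1)\,dt_2\,dt_1\ge c_2\mu^{-0.02}\Delta\tag{17}$$

for some $c_2>0$. Indeed, for either order of $s$ and $t$ this is the integral of a positive function over a triangle, and we may restrict both variables to $[\mu,2\mu]$.

Also $|v'(t)|\lesssim t^{-2.02}$. For distinct integers $s,t$, it follows that

$$|Dv(s)\,(v(t)-v(s))|\lesssim\mu^{-4.04}\min\{\mu,|t-s|\}\le\mu^{-1.04}\Delta.$$

The left side of (14) equals the left side of (16), minus the left side of (17), minus $Dv(s)(v(t)-v(s))$. It is thus at most

$$\big(C_1\mu^{-0.03}-c_2\mu^{-0.02}+C_3\mu^{-1.04}\big)\Delta,$$

which is nonpositive once $t_0$ is large. This proves (14).

*Step 4: Slater's condition and the events.* The partial sums of $Y(t)$ telescope and tend to zero. Any linear functional that is nonnegative on $h_0(\Omega_0)$ therefore vanishes at every $Y(t)$, and hence on all of $h_0(\Omega_0)$. This set contains $0=\lim Y(t)$. By proper separation [15, Theorems 11.3 and 6.6],

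$$0\in\operatorname{relint}h_0(\Omega_0)=h_0(\operatorname{relint}\Omega_0),$$

which is Slater's condition.

Every large $t$ lies in some interval $[T_{j-1},T_j]$. Since $T_{j-1}=S_j^{12/11}\ge2S_j+2$, we have $a_j=\rho_j$ at $t$, $t-1$ and $t-2$. Therefore

$$\|D\lambda(t)\|\ge\rho_j|2-e^{-\mathrm i\omega_j}|\,|1-e^{-\mathrm i\omega_j}|\ge\tfrac12S_j^{-1.02}\ge\tfrac12t^{-0.935}.$$

The triggering rule always ensures $\|\lambda_{k-1}-\tilde\lambda_{k-1}\|\le E_{k-1}$. So for all large $k$,

$$\|\lambda_k-\tilde\lambda_{k-1}\|\ge\tfrac12(k+t_0)^{-0.935}-E_{k-1}>E_k,$$

and every agent broadcasts. ∎

### B. Proof of Theorem 2

*Boundedness.* If (9) holds for all $k<t$, Proposition 2 and the triangle inequality give

$$2\alpha\sum_{k=1}^t\Gamma_k(\nu)+V_t(\nu)+\frac12\sum_{k<t}\big(\|\xi_{k+1}-\xi_k\|^2+\theta\|r_k\|^2\big)\le\big(R+\bar n\|\nu-\lambda^*\|\big)^2.\tag{18}$$

We show by induction that (9) always holds. Suppose it holds before step $k$. By (8) and (18) with $\nu=\lambda^*$, for all $j\le k$,

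$$\|x_j-x^*\|\le R,\qquad\|\lambda_j-\mathbf 1\otimes\lambda^*\|\le\sqrt2R,\qquad\|u_j-u^*\|\le R.$$

Each component of $\tilde u_k$ is a past value of the same component of $u$, and $(x^*,\lambda^*,u^*)$ is stationary for (3a). Nonexpansiveness of the projection gives

$$\|\lambda_{i,k+1}-\lambda^*\|\le\frac{\sqrt2R+3\alpha MR+\alpha\beta d_iR}{1+\alpha\beta d_i}\le3R.$$

By (5), Proposition 1 applies at step $k$. Thus (9) holds for every $k$ and every optimal triple, and (18) holds for every $t$.

*Rates.* By convexity, (8) and (18), for $\nu\in\Theta$,

$$f(\hat x_t)-f^*+\langle\nu,\psi(\hat x_t)\rangle\le\frac{(R+\bar n\|\nu-\lambda^*\|)^2}{2\alpha t}.$$

If $R=0$, the iterates are optimal. Otherwise, when $\psi(\hat x_t)\notin\Upsilon$, take $\nu=\lambda^*+Rw/\bar n$, with $w$ the unit vector along $\mathcal P_\Theta(\psi(\hat x_t))$. Since $f(\hat x_t)-f^*+\langle\lambda^*,\psi(\hat x_t)\rangle\ge0$, the second bound of (6) follows.

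The first bound follows from the choice $\nu=0$ and from

$$f(\hat x_t)-f^*\ge-\|\lambda^*\|\operatorname{dist}(\psi(\hat x_t),\Upsilon).$$

The message count follows from (4) and $\lfloor1/(2\alpha\beta)\rfloor\ge1/(4\alpha\beta)$.

*Convergence.* By (18), $r_k\to0$ and $\xi_{k+1}-\xi_k\to0$. Let $(x^\circ,\lambda^\circ,u^\circ)$ be a cluster point of $(x_k,\lambda_k,\tilde u_k)$. Then $2\lambda_i^\circ=u^\circ_{ij}+u^\circ_{ji}$ on every link, so all $\lambda_i^\circ$ equal one vector $\nu$. The flow $\sigma^\circ_{ij}=\beta(u^\circ_{ij}-\nu)$ is antisymmetric. Passing to the limit in (3a) and (3b) shows that $(x^\circ,\nu,\sigma^\circ)$ is an optimal triple.

Use this triple in (9), and let $U_k=V_k(\nu)-\|e_k\|^2$. Then

$$U_{k+1}-U_k\le\|e_k+\theta r_k\|^2-\|e_{k+1}\|^2=\|\tilde u_{k+1}-\tilde u_k\|^2.$$

The right side is summable by Proposition 2 and (18). Since $U_k$ is bounded, it converges. Moreover,

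$$U_k=\|\xi_k-\xi^\circ\|^2+\|\tilde u_k-u^\circ\|^2+2\langle e_k,\tilde u_k-u^\circ\rangle+o(1).$$

On a link with infinitely many transmissions, $e_{ij,k}\to0$, because $\varepsilon_l\to0$ and $r_k\to0$. On any other link, $\tilde u_{ij,k}=u^\circ_{ij}$ eventually. So the inner product tends to zero. The limit of $U_k$ is zero along the chosen subsequence, and hence $\xi_k\to\xi^\circ$. ∎

### C. Proof of Theorem 3 and of (7)

Use the family of Section IV, where $\theta=1/(4d)$. Below, $C$ denotes absolute constants, and $d$ is chosen large in terms of them.

*Step 1: reduction.* By symmetry, all links transmit simult. Let $\xi_k=(x_k,\lambda_k)$ now denote the state of one left agent. Let $u_k$ and $w_k=\tilde u_k$ belong to one left-to-right link. The corresponding values on the right are $x_k$, $J\lambda_k$, $Ju_k$ and $Jw_k$. Thus

$$(1+\alpha)\lambda_{k+1}=\lambda_k+\alpha(2x_k-x_{k-1})b+\alpha Jw_k,\qquad x_{k+1}=x_k-\alpha b^T\lambda_{k+1}.\tag{19}$$

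Substitute $x_k-x_{k-1}=-\alpha b^T\lambda_k$. The resulting linear system has the eigenvalue $2/3$ and a $2\times2$ block with trace $4/3$ and determinant $1/2$. It is therefore stable. Its equilibrium for a constant input $w$ has $\lambda=\Pi Jw$. Hence

$$r_k=(Q-I)w_k+\delta_k,\qquad\delta_k=2(\lambda_{k+1}-\Pi Jw_k).$$

Put $w_{-1}=0$. Both $\delta_k$ and $\xi_{k+1}-\xi_k$ are convolutions of $w_k-w_{k-1}$ with exponentially decaying kernels, bounded independently of $d$ and $\varphi$. Let

$$D_t=\sum_{k=0}^t\|w_k-w_{k-1}\|^2\ge1,\qquad m_t=\max_{k\le t}\|u_k\|.$$

Young's convolution inequality gives

$$\sum_{k<t}\big(\|\delta_k\|^2+\|\xi_{k+1}-\xi_k\|^2\big)\le CD_t,\qquad\|\xi_t\|^2\le C(\|w_t\|^2+D_t),\tag{20}$$

$$\sum_{k<t}\|\delta_k\|\le C\sum_{k=0}^t\|w_k-w_{k-1}\|,\qquad\Big\|\sum_{k<t}\delta_k\Big\|+\|\xi_t\|\le Cm_t.\tag{21}$$

*Step 2: each message adds energy.* Let $P_k=\langle\lambda_{k+1},\lambda_{k+1}-Jw_k\rangle$. By (19),

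$$\alpha P_k=-(x_{k+1}-x_k)(2x_k-x_{k-1})-\langle\lambda_{k+1},\lambda_{k+1}-\lambda_k\rangle.$$

This equals $\frac12(\|\xi_k\|^2-\|\xi_{k+1}\|^2)$ up to products of increments. So (20) yields

$$\sum_{k<t}P_k\ge-C(\|w_t\|^2+D_t).$$

At a transmission time $t$, the expansion (11) and the telescoping in Proposition 2 give the identity

$$\|w_t\|^2=D_t+\theta\sum_{k<t}\big(4P_k-\|r_k\|^2\big).$$

Since $\|Q-I\|\le\varphi$, taking $C\theta\le1/3$ gives

$$\|w_t\|^2\ge\tfrac12D_t-2\theta\varphi^2m_t^2\,t.\tag{22}$$

We claim that $\sup_k\|u_k\|\to\infty$ as $\varphi\to0$. Otherwise $\|u_k\|\le U$ for all $k$, along a sequence $\varphi\to0$. For small such $\varphi$, (22) gives $\|w_t\|^2\ge D_t/4$ at every transmission time $t\le\varphi^{-3/2}$.

The $l$-th jump exceeds $\varepsilon_l$, and $\sum_l\varepsilon_l^2=\infty$. So the number of transmissions up to $\varphi^{-3/2}$ is bounded independently of $\varphi$, and $\|w_k\|\ge1/2$ throughout. There is therefore a silent interval of length at least a constant times $\varphi^{-3/2}$. On it, $(Q-I)w_k$ is a fixed vector of norm at least $\varphi/4$, while $\sum\|\delta_k\|$ is bounded by (21). The displacement of $u_k$ tends to infinity, a contradiction.

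*Step 3: the growth appears in the constraint violation.* Let $\bar\varepsilon=\sup_l\varepsilon_l$. By (4), (21) and $\tau\theta\le1/4$,

$$\|u_k-w_k\|\le\bar\varepsilon+(\varphi+C\theta)m_k.$$

Put $A=(1-\theta)I+\theta Q$ and $u'_k=u_k-\theta\sum_{j<k}\delta_j$. Then $\|A\|\le1$ and

$$u'_{k+1}=Au'_k+\theta(Q-I)(w_k-u'_k).$$

Consequently, for $t\le k\le t+7/(\theta\varphi)$,

$$\|u_k-A^{k-t}u_t\|\le C\big(\bar\varepsilon+(\theta+\varphi)m_k\big).$$

By Step 2, for small $\varphi$ we can choose $t$ with $\|u_t\|=m_t=U$ as large as desired. The right side is then at most $m_k/20$. It follows that $m_k\le2U$ on this interval, and the error is at most $U/10$.

As $\varphi\to0$, the powers $A^{k-t}$ uniformly approach rotations by $(k-t)\theta\varphi$, and these angles cover a full turn. At some $k$ in the interval, $u_k$ is therefore within $U/5$ of a vector of norm $U$ fixed by $J$. In particular, $\|(I+J)u_k\|\ge U$.

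Finally, sum (3a) and (3c) over agents, links and iterations. The coupling terms cancel, and (21) gives

$$\big\|\alpha k\,\psi(\hat x_k)-d^2(I+J)(u_k-u_0)\big\|\le Cd\,m_k.$$

For large $d$, this implies $\alpha k\|\psi(\hat x_k)\|\ge d^2(U/2-2)$. Since $U$ is arbitrarily large, Theorem 3 follows.

*Proof of (7).* For $\varepsilon_l=l^{-2/3}$, Appendix B gives $\|w_k\|\le R$. Let $\Sigma_t=\sum_{k=1}^t\|w_k-w_{k-1}\|$. By (21) and $C\theta\le1/3$,

$$\Sigma_t\le\theta\sum_{k<t}\|r_k\|\le\theta R\varphi t+\tfrac13(1+\Sigma_t).$$

If there are $n$ transmissions, then $n^{1/3}\le\sum_{l\le n}l^{-2/3}\le\Sigma_t$. This proves (7). ∎
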